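# Minimax Regret of Stochastic Matching Bandits with $O(\log\log T)$ Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stochastic matching bandit, a platform assigns $N$ agents to $K$ arms, at most $L$ per arm. Each arm chooses among its agents by an unknown multinomial logit (MNL) model with features of rank $r$. Kim and Oh obtained regret $\tilde O(\min\{\kappa^{-1},\sqrt r\}K^{3/2}\sqrt{rT})$ with $O(\log\log T)$ batches, where $\kappa$ measures nonlinearity, and asked whether a factor $\sqrt K$ can be removed. We remove both $\sqrt K$ and $\min\{\kappa^{-1},\sqrt r\}$, and we replace $r$ by an effective rank that can be much smaller. With $O(\log\log T)$ batches, our algorithm has regret

$$\tilde O\Big(\sqrt{\min\{N,K\}\,K\,r_\star\,T}\Big),\qquad r_\star=\min\Big\{r,\;K+\frac rL,\;K+\frac N{L^2}\Big\}.$$

For $K\ge2$ and $T$ above a polynomial threshold, we prove that this rate is optimal in all five parameters up to logarithmic factors, even among policies that update in every round. When $L=1$ or $r\le4KL$, we also determine the optimal regret for every number of batches.

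## 1 Introduction

A ride-hailing platform can show several requests to a driver, but it cannot decide which one the driver takes. To maximize revenue, it must learn the drivers' preferences while dividing the requests among them. Kim and Oh (2025) formalized this task as the *stochastic matching bandit* (SMB). Finding the best division is NP-hard, so they studied policies that recompute their assignments only at the boundaries of a few batches.

Their two algorithms use $O(\log\log T)$ batches and have regret proportional to $K^{3/2}$. By comparison, their per-round baseline and the lower bound $\Omega(K\sqrt T)$ that they quote are linear in $K$. The loss arises because each stretch of exploration is designed for one arm at a time. They leave open whether it is necessary. Their bounds also leave the roles of $N$, $r$ and $L$ undetermined. This leads to the following question:

*What is the minimax regret of stochastic matching bandits, and can it be attained with rare optimization updates?*

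**Summary of Our Contributions.** Write $m=\min\{N,K\}$.

- We give a batched algorithm that explores all arms jointly. With $O(\log\log T)$ batches its regret is $\tilde O(\sqrt{mKr_\star T})$, which is at most $\tilde O(K\sqrt{rT})$. The bound holds for every horizon, has no warm-up term, and does not involve $\kappa$ (Theorem 5.2).
- We show that the optimal revenue is sensitive to only a few agents per arm (Lemma 4.1). As a result, once $L\ge\min\{r/K,\sqrt{N/K}\}$, the regret is $\tilde O(K\sqrt{mT})$ whatever the rank.
- We prove matching lower bounds. In particular, each of the three terms in $r_\star$ is needed (Theorem 6.1).

| Method | Regret, up to logarithms | Batches |
|---|---|---|
| Per-round UCB (Kim and Oh, 2025) | $rK\sqrt T$ | $T$ |
| B-SMB (Kim and Oh, 2025) | $\kappa^{-1}K^{3/2}\sqrt{rT}$ | $O(\log\log T)$ |
| B-SMB$^+$ (Kim and Oh, 2025) | $rK^{3/2}\sqrt T$ | $O(\log\log T)$ |
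| Algorithm 1 | $\sqrt{mKr_\star T}$ | $O(\log\log T)$ |
| Lower bound (Theorem 6.1) | $\sqrt{mKr_\star T}$ | any |

Here $\kappa^{-1}$ can be of order $L^2$.

## 2 Related Work

**Matching and Combinatorial Bandits.** The closest work is Kim and Oh (2025), whose model and assumptions we keep. For combinatorial semi-bandits, Kim, Vojnović and Oh (2025) have a similar gap: their algorithm with $O(\log\log T)$ scheduled updates loses the square root of the action size. Our first two lower-bound families adapt the usual embedding of parallel bandits in a combinatorial problem (Audibert, Bubeck and Lugosi, 2014).

**MNL Bandits.** For one assortment in dimension $d$, Lee and Oh (2024) obtain a leading term $\tilde O(d\sqrt T)$ free of $\kappa$, and show that a larger capacity helps when rewards are uniform. Zhang et al. (2026) obtain a leading term $\tilde O(\sqrt{dT\log N})$, and Lee and Oh (2026) study optimal design. Both use likelihood-based confidence bounds that require initial exploration. For one uncapacitated assortment, Chen, Wang and Zhou (2018) obtain regret independent of $N$. We borrow item-wise pessimism from offline assortment optimization (Han et al., 2025). Our estimator combines regression on empirical log-odds (Berkson, 1953) with a digamma-type bias correction familiar from entropy estimation (Grassberger, 1988).

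**Batch Learning in Bandits.** Our schedule is the standard one of Perchet et al. (2016) and Gao et al. (2019). Our lower bound uses the latter's treatment of adaptive grids. Updating confidence widths before feedback arrives appears in Desautels, Krause and Burdick (2014). Designs that trade estimated reward against coverage appear in Agarwal et al. (2014) and Wagenmaker, Katz-Samuels and Jamieson (2021). Our potential and doubling arguments follow Abbasi-Yadkori, Pál and Szepesvári (2011).

## 3 Problem Statement

Agent $n\in[N]$ has a known feature $x_n$, and arm $k\in[K]$ has an unknown parameter $\theta_k$. After projecting onto the span of the features, we take both in $\mathbb R^r$, where $1\le r\le N$. The rewards $w_{n,k}\in[0,1]$ are known.

**Assumption 3.1.** All features and all parameters have Euclidean norm at most $1$.

Thus the *utility* $u_{n,k}=x_n^\top\theta_k$ lies in $[-1,1]$, and the *weight* $v_{n,k}=e^{u_{n,k}}$ lies in $[1/e,e]$.

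An *assignment* $A=(S_1,\dots,S_K)$ consists of disjoint subsets of $[N]$, each of size at most $L$, where $1\le L\le N$. Let $\mathcal M$ be the set of assignments, and write $v_k(S)=\sum_{n\in S}v_{n,k}$. When $A$ is offered, arm $k$ accepts $n\in S_k$ with probability $v_{n,k}/(1+v_k(S_k))$, and otherwise accepts nobody. Given the offers, choices are independent across arms and rounds, and all choices are observed. The expected revenue is

$$R(A;v)=\sum_kR_k(S_k;v),\qquad R_k(S;v)=\frac{\sum_{n\in S}v_{n,k}w_{n,k}}{1+v_k(S)}.$$

Fix an optimal assignment $A^*=(S_k^*)_k$ and let $\operatorname{gap}(A)=R(A^*;v)-R(A;v)\in[0,m]$. The regret is $\mathcal R(T)=\mathbb E\sum_{t\le T}\operatorname{gap}(A_t)$.

An *$M$-batch policy* divides the horizon into at most $M$ intervals. At the start of each interval it fixes the interval's length and all its assignments, using earlier feedback and a random seed. An *optimization call* maximizes a sum of explicit per-arm indices $\sum_kf_k(S_k)$ exactly over $\mathcal M$, as in Kim and Oh (2025).

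Throughout, $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants, and

$$r_\star=\min\Big\{r,K+\frac rL,K+\frac N{L^2}\Big\},\quad D=\frac{Kr_\star}m,\quad \Lambda=\log(4NKT),\quad\alpha=\frac1{2-2^{1-M}}.$$

## 4 Structure of the Optimal Assignment: Few Agents Matter

We drop the index $k$ when the arm is clear. For every real $\rho$,

$$R_k(S;v)-\rho=\frac{\sum_{n\in S}v_n(w_n-\rho)-\rho}{1+v(S)}.\tag{1}$$

Applying (1) to two weight vectors with $\rho=R_k(S;v)$ gives

$$R_k(S;v')-R_k(S;v)=\frac{\sum_{n\in S}(v'_n-v_n)\big(w_n-R_k(S;v)\big)}{1+v'(S)}.\tag{2}$$

For $n\in S_k^*$, define the *margin* $h_n=w_{n,k}-R_k(S_k^*;v)$ and the *sensitivity* $g_n=h_n/|S_k^*|$. By (2), $g_n$ measures how much an error in $v_{n,k}$ affects the optimal revenue. Let $\operatorname{pos}_k(n)$ be the position of $n$ when all agents are sorted by decreasing $w_{n,k}$, with ties broken arbitrarily.

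**Lemma 4.1 (Decay of Sensitivities).** For every arm $k$ we have $\sum_{n\in S_k^*}h_n\le e$. For every $n\in S_k^*$ we have $0\le h_n\le1$ and

$$g_n\le\frac{18K}{\operatorname{pos}_k(n)}+\frac e{L^2}\,\mathbf 1\{|S_k^*|=L\}.$$

The proof is an exchange argument (Appendix A.1). Since the positions are known in advance, the lemma tells the learner where precision is needed before any feedback arrives.

## 5 Batch Learning with Joint Exploration

The algorithm keeps lower confidence bounds $\underline v$ on the weights. It plans a batch by repeatedly maximizing pessimistic revenue plus a bonus for assortments that the plan does not yet cover. All arms contribute to the bonus, and every planned assignment counts as exploration for all arms.

**Preprocessing.** Choose exploration weights by the first case that applies:

$$(\mu,\;q_{n,k})=\begin{cases}(1,\;0)&\text{if }r_\star=r,\\ \big(1/L,\;K/\operatorname{pos}_k(n)\big)&\text{if }r_\star=K+r/L,\\ \big(0,\;K/\operatorname{pos}_k(n)+1/L^2\big)&\text{otherwise.}\end{cases}\tag{3}$$

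The weight $\mu$ governs the learning of feature directions, and $q_{n,k}$ governs the learning of individual pairs. In each case $\mu r+\sum_nq_{n,k}\le\Lambda r_\star$.

**Scheduling.** Let $C_0=10^5$, $C_1=22000$ and $\bar D=20C_0\Lambda^4D$. If $T\le\bar D$, offer any fixed assignment throughout. Otherwise set

$$\eta=(T/\bar D)^\alpha,\qquad\epsilon_\tau=\eta^{-(1-2^{-\tau})}\quad(0\le\tau\le M),\qquad\gamma_\tau=C_1\epsilon_{\tau-1}.$$

Let $Q$ be the least positive integer with $Q\ge40NK\log_2(2QN^2)$, so that $Q=O(NK\log(2NK))$. Epoch $\tau<M$ makes $Q_\tau$ calls. Each result is offered for $B_\tau$ *blocks* of $\ell_\tau$ rounds, where

$$J_\tau^0=\Big\lceil\frac{4\Lambda^2D}{\epsilon_\tau}\Big\rceil,\quad Q_\tau=\min\{J_\tau^0,Q\},\quad B_\tau=\Big\lceil\frac{J_\tau^0}{Q_\tau}\Big\rceil,\quad\ell_\tau=\Big\lceil\frac{C_0\Lambda^2}{\epsilon_\tau}\Big\rceil.$$

**Exploration Bonus.** Within epoch $\tau$, write $\epsilon=\epsilon_\tau$ and call $S$ *usable* if $1\le|S|\le1/\epsilon$. For arm $k$, let $j$ range over the blocks planned so far in this epoch whose assortment $S_j$ at that arm is usable. Define

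$$V_k=\epsilon I_r+\sum_j\frac1{|S_j|^2}\sum_{n\in S_j}x_nx_n^\top,\qquad c_{n,k}=\sum_{j:\,n\in S_j}\frac1{|S_j|}.\tag{4}$$

These statistics depend only on the plan. With the convention $1/0=\infty$, the score of a usable $S$ is

$$\Phi_k(S)=\mu\min\Big\{1,\frac1{|S|^2}\sum_{n\in S}\|x_n\|^2_{V_k^{-1}}\Big\}+\sum_{n\in S}q_{n,k}\min\Big\{1,\frac1{|S|c_{n,k}}\Big\}.$$

Set $\Phi_k(S)=0$ for all other $S$. The bonus is $\Psi_k(S)=\min\{20m,\Phi_k(S)/\epsilon\}$, and $\Psi(A)=\sum_k\Psi_k(S_k)$.

**Estimation.** Fix an arm. In block $j$, let $Y_{j,n}$ count its acceptances of $n$, and let $Y_{j,0}$ count the rounds in which it accepts nobody. With $\mathsf H(y)=\sum_{i=1}^y1/i$ and $\mathsf H(0)=0$, put

$$\hat u_{j,n}=\mathsf H(Y_{j,n})-\mathsf H(Y_{j,0}).$$

This estimate of the utility has exponentially small bias, so linear regression applies without a warm-up. Summing over the usable blocks of the epoch, define

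$$\hat\theta_k=V_k^{-1}\sum_j\frac1{|S_j|^2}\sum_{n\in S_j}x_n\hat u_{j,n},\qquad\bar u_{n,k}=\frac1{c_{n,k}}\sum_{j:\,n\in S_j}\frac{\hat u_{j,n}}{|S_j|}.$$

**Confidence Bound Construction.** Omitting the last term when $c_{n,k}=0$, set

$$\log\underline v_{n,k}=\max\Big\{-1,\;\;x_n^\top\hat\theta_k-2\sqrt\epsilon\,\|x_n\|_{V_k^{-1}},\;\;\bar u_{n,k}-\sqrt{\epsilon/c_{n,k}}\Big\}.\tag{5}$$

> **Algorithm 1: Pessimistic Batched Matching**
>
> Initialize $\underline v_{n,k}=1/e$. Stop whenever $T$ rounds have been played.
>
> For $\tau=1,\dots,M-1$:
> 1. Start with an empty plan, so that $V_k=\epsilon_\tau I_r$ and $c_{n,k}=0$.
> 2. For $i=1,\dots,Q_\tau$, compute $A^{(i)}\in\arg\max_{A\in\mathcal M}\{R(A;\underline v)+\gamma_\tau\Psi(A)\}$, append $B_\tau$ blocks of $A^{(i)}$ to the plan, and update (4).
> 3. Execute the plan and recompute $\underline v$ by (5).
>
> In epoch $M$, offer a maximizer of $R(A;\underline v)$ in all remaining rounds.

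The next statement is immediate from the schedule.

**Proposition 5.1 (Number of Updates).** Algorithm 1 uses at most $M$ batches, on a grid fixed in advance, and $O(MNK\log(2NK))$ optimization calls.

Our main guarantee is proved in Appendix A.2.

**Theorem 5.2.** For all $T\ge1$ and $M\ge1$, Algorithm 1 satisfies

$$\mathcal R(T)=O\big(M\Lambda^2\,mD^{1-\alpha}T^\alpha\big)=O\Big(M\Lambda^2\sqrt{mKr_\star T}\,(T/D)^{\frac1{2(2^M-1)}}\Big).$$

The last factor is at most $T^{2^{-M}}$, which gives the following.

**Corollary 5.3.** For $T\ge4$ and $M=\lceil\log_2\log_2T\rceil$, Algorithm 1 has regret $\tilde O(\sqrt{mKr_\star T})$. In particular, its regret is $\tilde O(K\sqrt{rT})$.

**Remark 5.4 (Comparison for Every Batch Budget).** Up to logarithms, the two bounds of Kim and Oh (2025) are $\kappa^{-1}K(rK)^{1-\alpha}T^\alpha$ and $\sqrt r\,K(rK)^{1-\alpha}T^\alpha$. Since $mD^{1-\alpha}\le Kr^{1-\alpha}$, Theorem 5.2 improves them by factors of at least $\kappa^{-1}K^{1-\alpha}$ and $\sqrt r\,K^{1-\alpha}$, respectively.

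**Remark 5.5 (Optimization Cost).** The number of calls per batch is bounded independently of $T$. It is within a factor $O(\log(2NK))$ of the $O(NK)$ calls of B-SMB. The earlier $\kappa$-free algorithm, B-SMB$^+$, makes a call for every arm and every candidate assortment, and that number can be exponential in $L$.

## 6 Tightness of the Regret Bound

**Theorem 6.1.** Let $K\ge2$, $1\le r\le N$ and $1\le L\le N$. Each of the following bounds holds for the worst-case regret over instances with these parameters that satisfy Assumption 3.1.

1. There is an absolute constant $C$ such that, if $T\ge\max\{K,CN^{11}\}$, every policy has
$$\mathcal R(T)=\Omega\Big(\sqrt{mKr_\star T}\,\big/\log^{3/2}(2r)\Big).$$
2. Suppose that $T\ge D$, and that $L=1$ or $r\le4KL$. Then every policy has $\mathcal R(T)=\Omega(\sqrt{mKr_\star T})$, and every $M$-batch policy has
$$\mathcal R(T)=\Omega\big(M^{-2}\,mD^{1-\alpha}T^\alpha\big).$$

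The proof is in Appendix A.3. Part 1 matches Corollary 5.3. Part 2 matches Theorem 5.2, even when the batch boundaries are chosen adaptively.

The most delicate case is the term $r/L$. A learner can compare two groups of agents quickly by offering them to the same arm together. We prevent this by coupling each such arm to a partner arm, so that every optimal configuration of the pair uses a single group.

## 7 Conclusion

The $\sqrt K$ gap in stochastic matching bandits is not caused by rare updates. Up to logarithmic factors, $O(\log\log T)$ batches attain the fully sequential minimax rate $\sqrt{mKr_\star T}$.

**Limitations.** The lower bounds require $K\ge2$. When $L>1$ and $r>4KL$, Theorem 6.1 requires a polynomially long horizon and does not give the exact rate for small $M$. Our calls within a batch are sequential, whereas those of B-SMB can run in parallel. We have not optimized constants or logarithmic factors.

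## A Appendix

### A.1 Proof of Lemma 4.1

Give each $n\in S_k^*$ the *price* $\pi_n=v_{n,k}h_n$, and give unassigned agents price $0$. Write $R_k^*=R_k(S_k^*;v)$. By (1), $\sum_{n\in S_k^*}\pi_n=R_k^*\le1$. Also by (1), removing $n$ from $S_k^*$ lowers the revenue by $\pi_n/(1+v_k(S_k^*\setminus\{n\}))$.

Optimality therefore gives $h_n\ge0$, and removing an agent costs at most its price. Since $v_{n,k}\ge1/e$, we get $\sum_{n\in S_k^*}h_n\le e$. The bound $h_n\le1$ is clear, and all prices together sum to at most $K$.

Fix $n\in S_k^*$, and put $s=|S_k^*|$ and $j=\operatorname{pos}_k(n)$. Among the first $j$ agents in the order of arm $k$, some $n'$ has $\pi_{n'}\le K/j$. Since $w_{n',k}\ge w_{n,k}$,

$$v_{n',k}(w_{n',k}-R_k^*)\ge h_n/e.$$

If $n'\in S_k^*$, the left side equals $\pi_{n'}$, so $g_n\le h_n\le eK/j$.

Otherwise, move $n'$ to arm $k$. If $s=L$, also remove the cheapest member of $S_k^*$, whose price is at most $1/L$. The new assortment $S'$ satisfies $1+v_k(S')\le(1+2e)s$. By optimality, arm $k$ gains at most $\pi_{n'}$. Hence (1) gives

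$$\frac{h_n}e-\frac{\mathbf 1\{s=L\}}L\le(1+2e)s\,\frac Kj.$$

Multiply by $e/s$ and use $e(1+2e)<18$. ∎

### A.2 Proof of Theorem 5.2

If $T\le\bar D$, the regret is at most $mT\le m\bar D^{1-\alpha}T^\alpha$. This suffices because $1-\alpha\le1/2$. Assume from now on that $T>\bar D$.

We omit $\tau$ when the epoch is fixed. Epoch $\tau<M$ has $J=Q_\tau B_\tau\in[J_\tau^0,2J_\tau^0]$ blocks. The schedule gives

$$J/\epsilon_\tau\le J\ell_\tau\le\bar D/\epsilon_\tau^2\le\bar D/\epsilon_M^2=T,\qquad\epsilon_{\tau-1}/\epsilon_\tau^2=\eta,\tag{6}$$

and the last identity also holds for $\tau=M$.

We first establish the confidence bounds.

**Lemma A.1.** Fix an arm and an epoch $\tau<M$ that ends by time $T$, and condition on the earlier epochs. For usable blocks $j$ and $n\in S_j$, let $\xi_{j,n}=\hat u_{j,n}-u_n$. For fixed reals $a_{j,n}$, put $\Sigma^2=\sum_j|S_j|\,\|a_j\|_1^2$. With probability at least $1-3e^{-2\Lambda}$,

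$$\Big|\sum_{j,n}a_{j,n}\xi_{j,n}\Big|\le\sqrt\epsilon\,\Sigma.$$

*Proof.* The conditioning fixes the plan, so the blocks are independent. Consider a block with assortment size $s\le1/\epsilon$. Each of its $s+1$ outcomes has probability $p\ge1/(11s)$, so $\ell p\ge C_0\Lambda^2/(11s\epsilon)$.

*Bias.* We have $\mathsf H(y)=\int_0^1(1-(1-t)^y)\,dt/t$. For $Y\sim\mathrm{Bin}(\ell,p)$, this gives $\mathbb E\,\mathsf H(Y)=\int_0^p(1-(1-t)^\ell)\,dt/t$. If $p_n$ and $p_0$ are the probabilities of accepting $n$ and of accepting nobody, then $u_n=\int_{p_0}^{p_n}dt/t$. Therefore

$$|\mathbb E\,\xi_{j,n}|\le|u_n|\,e^{-\ell/(11s)}\le e^{-4\Lambda}.$$

*Range.* Let $\beta=\frac1{24}\sqrt{s\epsilon/\Lambda}$. Let $E_j$ be the event that all $s+1$ counts satisfy $|Y-\ell p|\le\beta\ell p$. The multiplicative Chernoff bound gives

$$\mathbb P(E_j^c)\le4N\exp\big(-C_0\Lambda/(33\cdot576)\big)\le e^{-4\Lambda}.$$

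On $E_j$ we have $|\log(Y/\ell p)|\le2\beta$. Moreover, $\mathsf H(Y)-\log Y$ differs from Euler's constant by at most $1/(2Y)\le1/(\ell p)\le\beta$. Hence $|\xi_{j,n}|\le6\beta$ on $E_j$. We always have $|\xi_{j,n}|\le\ell+1\le e^\Lambda$, so

$$|\mathbb E[\xi_{j,n}\mathbf 1_{E_j}]|\le e^{-4\Lambda}+e^{-3\Lambda}\le1/(2T).$$

*Summation.* The variables $X_j=\mathbf 1_{E_j}\sum_na_{j,n}\xi_{j,n}$ are independent and satisfy $|X_j|\le\frac14\sqrt{|S_j|\epsilon/\Lambda}\,\|a_j\|_1$. By Hoeffding's inequality, $|\sum_j(X_j-\mathbb EX_j)|\le\sqrt\epsilon\,\Sigma/2$ except with probability $2e^{-2\Lambda}$. By Cauchy–Schwarz and (6),

$$\sum_j|\mathbb EX_j|\le\sqrt J\,\Sigma/(2T)\le\sqrt\epsilon\,\Sigma/2.$$

Finally, all events $E_j$ hold except with probability $Te^{-4\Lambda}\le e^{-2\Lambda}$. ∎

**Lemma A.2.** There is an event $E$ of probability at least $1-1/(NKT)$ on which every update (5) satisfies, for all $n$ and $k$,

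$$0\le v_{n,k}-\underline v_{n,k}\le4e\,\omega_{n,k},\qquad\omega_{n,k}:=\min\Big\{1,\;\sqrt\epsilon\,\|x_n\|_{V_k^{-1}},\;\sqrt{\epsilon/c_{n,k}}\Big\}.$$

*Proof.* Put $a_{j,n'}=|S_j|^{-2}x_n^\top V_k^{-1}x_{n'}$. Then

$$x_n^\top(\hat\theta_k-\theta_k)=\sum_{j,n'}a_{j,n'}\xi_{j,n'}-\epsilon\,x_n^\top V_k^{-1}\theta_k.$$

For these coefficients, $\Sigma^2\le\sum_j|S_j|^2\|a_j\|_2^2\le\|x_n\|^2_{V_k^{-1}}$. The last term of the display has absolute value at most $\sqrt\epsilon\,\|x_n\|_{V_k^{-1}}$, because $V_k\succeq\epsilon I_r$ and $\|\theta_k\|\le1$.

For $\bar u_{n,k}-u_{n,k}$, the nonzero coefficients are $1/(|S_j|c_{n,k})$, and $\Sigma^2=1/c_{n,k}$.

Apply Lemma A.1 to these at most $2NKT$ estimates. Outside an event of probability $6NKTe^{-2\Lambda}\le1/(NKT)$, we obtain $0\le u_{n,k}-\log\underline v_{n,k}\le4\omega_{n,k}$. The exponential function is $e$-Lipschitz on $[-1,1]$, which finishes the proof. ∎

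Next we bound the cost of pessimism at the optimum by the exploration score.

**Lemma A.3.** On $E$, after each update (5), every arm with $S_k^*\ne\emptyset$ satisfies

$$R_k(S_k^*;v)-R_k(S_k^*;\underline v)\le1100\big(\epsilon+\Phi_k(S_k^*)\big),$$

where $\Phi_k$ uses the final statistics of the epoch.

*Proof.* Let $s=|S_k^*|$. By (2), Lemma A.2 and $1+\underline v(S_k^*)\ge s/e$, the left side is at most $30\sum_{n\in S_k^*}g_n\omega_n$. It suffices to bound this sum by $6\epsilon+36\Phi_k(S_k^*)$.

If $s>1/\epsilon$, then $\sum_ng_n\le e/s\le e\epsilon$, and we are done. So assume that $S_k^*$ is usable.

First consider an agent with $g_n\le36q_n$. We have $g_n\omega_n\le36q_n$. If $c_n>0$, we also have

$$g_n\omega_n\le\sqrt{\epsilon h_n\cdot\frac{g_n}{sc_n}}\le\epsilon h_n+\frac{36q_n}{sc_n}.$$

These agents therefore contribute at most $e\epsilon+36\sum_{n\in S_k^*}q_n\min\{1,1/(sc_n)\}$.

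Let $S'$ be the set of remaining agents, and suppose it is nonempty. We claim that $1/s\le\mu$, and that $h_n\le6\mu$ for all $n\in S'$.

- In the first case of (3) this is clear, since $\mu=1$.
- In the second case, Lemma 4.1 and $g_n>36q_n$ force $s=L$ and $g_n\le2e/L^2$, which gives the claim.
- In the third case, Lemma 4.1 shows that $S'$ is empty.

It follows that $\sum_{S'}g_n\le e\mu$ and $\sum_{S'}h_n^2\le6e\mu\le17\mu$. With $y=s^{-2}\sum_{n\in S_k^*}\|x_n\|^2_{V_k^{-1}}$, Cauchy–Schwarz gives

$$\sum_{n\in S'}g_n\omega_n\le\min\big\{e\mu,\sqrt{17\mu\epsilon y}\big\}\le3\epsilon+3\mu\min\{1,y\}.$$

Adding the two contributions proves the bound. ∎

MNL revenue is not monotone in the weights. The next lemma shows that, at an assignment returned by a call, the bonus pays for this failure.

**Lemma A.4.** Suppose that $1/e\le\underline v\le v$ entrywise. Let $f(A)=\sum_kf_k(S_k)$ with all $f_k\ge0$, and let $A$ maximize $R(\cdot\,;\underline v)+f$ over $\mathcal M$. Then

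$$\operatorname{gap}(A)+f(A^*)\le R(A^*;v)-R(A^*;\underline v)+9f(A).$$

*Proof.* Fix an arm and its assortment $S$ in $A$. Let $\rho\ge0$ solve $\rho=\sum_{n\in S}\underline v_n(w_n-\rho)_+$, which is possible by continuity. By (1), the subset $S^+=\{n\in S:w_n>\rho\}$ has revenue $\rho$ under $\underline v$, and

$$\rho-R_k(S;\underline v)=\frac{\sum_{n\in S}\underline v_n(\rho-w_n)_+}{1+\underline v(S)}\ge0.$$

Replacing $S$ by $S^+$ is feasible and $f_k(S^+)\ge0$, so this quantity is at most $f_k(S)$. Now use (1) and $\underline v\le v\le e^2\underline v$:

$$R_k(S;v)\ge\rho-\frac{\sum_{n\in S}v_n(\rho-w_n)_+}{1+v(S)}\ge R_k(S;\underline v)-e^2f_k(S).$$

Summing over arms and using the optimality of $A$,

$$R(A^*;\underline v)+f(A^*)\le R(A;\underline v)+f(A)\le R(A;v)+9f(A).$$

Rearranging gives the claim. ∎

**Lemma A.5.** Let $\Psi^{(i)}$ be the bonus used in call $i$ of an epoch. Then $\frac1{Q_\tau}\sum_i\Psi^{(i)}(A^{(i)})\le2m$.

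*Proof.* Add the blocks to (4) one at a time. Let $\phi_{k,j}$ be the score of arm $k$'s assortment in block $j$, computed just before that block is added. We use $\min\{1,y\}\le2\log(1+y)$ for $y\ge0$.

Adding a usable $S$ multiplies $\det V_k$ by at least $1+|S|^{-2}\sum_{n\in S}\|x_n\|^2_{V_k^{-1}}$. At the end, $V_k\preceq(\epsilon+J)I_r$. By (6), the first terms of the scores therefore sum to at most $2\mu r\log(1+J/\epsilon)\le2\mu r\Lambda$.

For the second terms, the first usable block containing $n$ contributes $q_{n,k}$ and makes $c_{n,k}\ge\epsilon$. Each later block contributes at most $2q_{n,k}$ times the increase in $\log c_{n,k}$. Since $c_{n,k}\le J$, the total is at most $q_{n,k}(1+2\log T)\le2q_{n,k}\Lambda$. Consequently,

$$\frac1{J\epsilon}\sum_{k,j}\phi_{k,j}\le\frac{2\Lambda^2Kr_\star}{4\Lambda^2D}=\frac m2.\tag{7}$$

If $B_\tau=1$, this proves the lemma. Otherwise $Q_\tau=Q$. Let $c'_{n,k}=\sum_{j:\,n\in S_j}|S_j|^{-2}$, summed over usable blocks, so that $V_k=\epsilon I_r+\sum_nc'_{n,k}x_nx_n^\top$. Call a pair $(i,k)$ *unstable* if call $i$ more than doubles one of the $2N$ counters $c_{n,k},c'_{n,k}$. This includes raising a counter from zero.

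Between calls, every positive counter lies in $[B_\tau/N^2,B_\tau Q]$. Hence there are at most $2NK\log_2(2QN^2)\le Q/20$ unstable pairs. Each has bonus at most $20m$, so together they add at most $m$ to the average.

For any other pair $(i,k)$, the matrix $V_k$ and the counters $c_{n,k}$ at most double during the call. The score used in the call is thus at most $2\phi_{k,j}$ for each of its $B_\tau$ blocks $j$. By (7), these pairs also add at most $m$ to the average. ∎

**Completing the proof.** Work on $E$. Let $\mathcal E_\tau$ be the value of $R(A^*;v)-R(A^*;\underline v)$ after epoch $\tau$. We prove by induction that $\mathcal E_\tau\le C_1m\epsilon_\tau$. Initially $\mathcal E_0\le m$ and $\epsilon_0=1$.

Suppose that $\mathcal E_{\tau-1}\le C_1m\epsilon_{\tau-1}=m\gamma_\tau$, where $\tau<M$. Apply Lemma A.4 to each call with $f=\gamma_\tau\Psi^{(i)}$. Bonuses only decrease as the plan grows, so $\Psi^{(i)}\ge\Psi^{\rm end}$, the bonus computed from the final statistics. Averaging and using Lemma A.5,

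$$\frac1{Q_\tau}\sum_i\operatorname{gap}(A^{(i)})+\gamma_\tau\Psi^{\rm end}(A^*)\le19m\gamma_\tau.\tag{8}$$

In particular, $\Psi^{\rm end}(A^*)\le19m$, so the cap $20m$ is inactive at every $S_k^*$. Hence $\sum_k\Phi_k(S_k^*)\le19m\epsilon_\tau$. At most $m$ of the sets $S_k^*$ are nonempty, so Lemma A.3 gives $\mathcal E_\tau\le1100\cdot20m\epsilon_\tau=C_1m\epsilon_\tau$. This closes the induction.

By (6) and (8), epoch $\tau<M$ has regret at most

$$19m\gamma_\tau\bar D/\epsilon_\tau^2=19C_1m\bar D\eta.$$

Gaps are nonnegative, so the bound also holds if the horizon ends during the epoch. In epoch $M$, Lemma A.4 with $f=0$ gives regret at most $Tm\gamma_M=C_1m\bar D\eta$. The complement of $E$ contributes at most $mT/(NKT)\le1$. Thus

$$\mathcal R(T)\le19C_1Mm\bar D^{1-\alpha}T^\alpha+1.$$

Since $1-\alpha\le1/2$, we have $\bar D^{1-\alpha}=O(\Lambda^2D^{1-\alpha})$, and the theorem follows. ∎

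### A.3 Proof of Theorem 6.1

We prove one information bound and apply it to three families of instances.

Suppose that the utilities of a set of agents at one arm are raised by $\delta\in[0,1]$. Let $\pi$ be the original probability that the arm accepts a member of that set. Then

$$\mathrm{KL}(\text{original}\,\|\,\text{raised})=\log(1-\pi+\pi e^\delta)-\pi\delta\le\min\{\pi,1-\pi\}\,\delta^2.\tag{9}$$

Indeed, $\log(1+y)\le y$ bounds the middle expression by both $\pi(e^\delta-1-\delta)$ and $(1-\pi)(e^{-\delta}-1+\delta)$.

#### A.3.1 An Information Bound

A *hard family* has fixed features and rewards, and $P$ units. Unit $p$ has a hidden option $\sigma_p$ and a signal size $\delta_p\in[0,\bar\delta]$. The vector $\sigma$ is random with finite range. The arm parameters are functions of $(\sigma,\delta)$ that do not depend on $\sigma_p$ when $\delta_p=0$.

We require fixed functions $a_p(A,g)\in\{0,1\}$ and $I_p(A,g)\ge0$, and numbers $G\ge1$, $\lambda>0$, $\iota>0$ and $\Delta\in(0,\infty]$, such that the following hold for all $A$, $\sigma$ and $\delta$.

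- **(H1)** $\mathbb P(\sigma_p=g\mid\sigma_{-p})\le1/G$ for all $g$, and $\mathbb E[a_p(A,\sigma_p)\mid\sigma_{-p}]\le1/2$.
- **(H2)** $\operatorname{gap}(A)\ge\lambda\sum_p\delta_p(1-a_p(A,\sigma_p))$.
- **(H3)** For one round of feedback under $A$, the divergence $\mathrm{KL}(\text{signal }0\,\|\,\text{signal }\delta_p)$ at unit $p$, with everything else fixed, is at most $\delta_p^2I_p(A,\sigma_p)$.
- **(H4)** $\sum_{p,g}I_p(A,g)\le\iota P+\operatorname{gap}(A)/\Delta$.

**Lemma A.6.** The worst-case regret over a hard family satisfies the following bounds.

(a) If $d:=\frac18\sqrt{G/(\iota T)}\le\bar\delta$, every policy has regret at least $PT\min\{\lambda d/8,\;\iota\Delta\}$.

(b) If $\iota=\bar\delta=1$, $\Delta=\infty$ and $T\ge G$, every $M$-batch policy has regret at least $\lambda PG^{1-\alpha}T^\alpha/(64M^2)$.

*Proof.* Draw the $\delta_p$ independently of each other and of $\sigma$, with $\mathbb P(\delta_p=0)=1/2$. We bound the regret averaged over this prior. Write $\mathbb E_{p,d}$ for expectation given $\delta_p=d$, and put

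$$\mathcal I_t=\mathbb E\sum_{t'\le t}\sum_{p,g}I_p(A_{t'},g).$$

Given $\delta_p=0$ and $\sigma_{-p}$, the history is independent of $\sigma_p$. Compare the joint law of $\sigma$, $\delta_{-p}$, the seed and the first $t$ rounds under $\delta_p=0$ with that under $\delta_p=d$. By the chain rule, (H3) and (H1), the divergence is at most

$$d^2\,\mathbb E_{p,0}\sum_{t'\le t}I_p(A_{t'},\sigma_p)\le\frac{d^2}G\,\mathbb E_{p,0}\sum_{t'\le t}\sum_gI_p(A_{t'},g)\le\frac{2d^2}G\,\mathbb E\sum_{t'\le t}\sum_gI_p(A_{t'},g).$$

For any $[0,1]$-valued functions $F_p$ of these variables, the inequalities of Pinsker and Jensen give

$$\frac1P\sum_p\big(\mathbb E_{p,0}F_p-\mathbb E_{p,d}F_p\big)\le d\sqrt{\frac{\mathcal I_t}{PG}}.\tag{10}$$

*(a)* Let the nonzero signal be $d$. Assume that the average regret is at most $\iota\Delta PT$, since otherwise we are done. Then (H4) gives $\mathcal I_T\le2\iota PT$, so the right side of (10) is less than $1/4$.

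Take $F_p=\frac1T\sum_t(1-a_p(A_t,\sigma_p))$. By (H1), $\mathbb E_{p,0}F_p\ge1/2$, so $\sum_p\mathbb E_{p,d}F_p\ge P/4$. By (H2), the average regret is at least $\lambda dT\cdot\frac12\cdot\frac P4$.

*(b)* Put $\eta'=(T/G)^\alpha$ and $T_0=0$. For $i\in[M]$, set

$$T_i=\big\lceil G(\eta')^{2-2^{1-i}}\big\rceil,\qquad d_i=\frac{(\eta')^{-(1-2^{1-i})}}{8M}.$$

Then $T_M=T$, $d_iT_i\ge G\eta'/(8M)$ and $d_i\sqrt{T_{i-1}/G}\le1/(4M)$. Give each signal $d_i$ prior mass $1/(2M)$.

Let $t_1\le\dots\le t_M=T$ be the ends of the batches. Let $E_i$ be the event that $i$ is the first index with $t_i\ge T_i$. These events partition the sample space. Define

$$F_{p,i}=\frac{\mathbf 1_{E_i}}{T_i}\sum_{t\le T_i}\big(1-a_p(A_t,\sigma_p)\big).$$

The seed and the first $T_{i-1}$ rounds determine whether $E_i$ occurs. On $E_i$, they also determine all assignments up to time $T_i$. So (10) applies to $F_{p,i}$ with $t=T_{i-1}$, and $\mathcal I_t\le Pt$ by (H4).

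By (H1), $\sum_i\mathbb E_{p,0}F_{p,i}\ge1/2$. Summing (10) over $i$ gives $\sum_{p,i}\mathbb E_{p,d_i}F_{p,i}\ge P/4$. By (H2), the average regret is at least

$$\frac\lambda{2M}\sum_{p,i}d_iT_i\,\mathbb E_{p,d_i}F_{p,i}\ge\frac{\lambda PG\eta'}{64M^2}.\qquad∎$$

In the constructions below, all unspecified features, parameters and rewards are zero, and the vectors $\mathbf e$ are orthonormal. Put $\nu=\min\{r/L,N/L^2\}$, so that $r_\star=\min\{r,K+\nu\}$.

#### A.3.2 The Case $\nu\le4K$: Each Agent Has a Hidden Arm

Let $D_0=K\min\{r,K\}/m$. In this case $D_0\le D\le5D_0$ and $1\le D_0\le K$. Set

$$P_0=\min\{N,\lfloor K/2\rfloor\}\ge m/3,\qquad r'=\min\{r,P_0\}\ge\min\{r,K\}/3.$$

Form $n_c=\lfloor P_0/r'\rfloor$ disjoint clusters. Each has $r'$ agents, with features $\mathbf e_1,\dots,\mathbf e_{r'}$, and $K'=\lfloor K/n_c\rfloor$ arms. Then $K'\ge2r'$ and $K'\ge Kr'/(2P_0)\ge D_0/6$. The reward is $1$ for every agent and arm in the same cluster.

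The units are these $P=n_cr'\ge m/6$ agents. Independently in each cluster, $\sigma$ is a uniformly random injection from agents to arms. Set $\theta_{\sigma_p}=\delta_px_p$.

Let $a_p(A,k)=\mathbf 1\{p\in S_k\}$. Given $\sigma_{-p}$, the arm $\sigma_p$ is uniform on at least $K'/2+1\ge2$ arms. So (H1) holds with $G=\max\{1,D_0/12\}$.

Agent $p$ earns at most $1/2$ at any arm other than $\sigma_p$. Its largest possible revenue is $e^{\delta_p}/(1+e^{\delta_p})\ge1/2+\delta_p/5$, attained when it is alone at $\sigma_p$. All agents can attain this simultaneously, so (H2) holds with $\lambda=1/5$.

Let $I_p(A,k)$ be the indicator that $k$ is in the cluster of $p$ and that $S_k$ contains an agent with feature $x_p$. Then (9) gives (H3). Each of the $P$ agents with a nonzero feature activates at most one pair $(p,k)$, so (H4) holds with $\iota=1$ and $\Delta=\infty$.

In both parts of the theorem, $T\ge D_0\ge G$. Lemma A.6 with $\bar\delta=1$ therefore proves all claims when $\nu\le4K$. This includes every case with $r\le4KL$.

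#### A.3.3 The Case $\nu>4K$ with Small Capacity: Each Arm Has a Hidden Agent

From now on $\nu>4K$. Then $r>4KL$, $m=K$ and $r_\star\le2\nu$.

Give $r$ agents the features $\mathbf e_1,\dots,\mathbf e_r$ and reward $1$ at every arm. The units are the $K$ arms. Let $\sigma:[K]\to[r]$ be a uniformly random injection, and set $\theta_p=\delta_p\mathbf e_{\sigma_p}$. Put

$$a_p(A,g)=\mathbf 1\{g\in S_p\},\qquad I_p(A,g)=\frac{\mathbf 1\{g\in S_p\}}{1+|S_p|}.$$

Given $\sigma_{-p}$, there are at least $r/2\ge2L$ equally likely options, so (H1) holds with $G=r/2$. Arm $p$ earns at most $1-1/(L+1)$ without its hidden agent. Its maximum is $1-1/(L+e^{\delta_p})$, and all arms can attain their maxima simultaneously. This gives (H2) with $\lambda=1/(8L^2)$. Condition (H3) follows from (9), and (H4) holds with $\iota=1$ and $\Delta=\infty$.

If $L=1$, then $D=r$, and Lemma A.6 with $\bar\delta=1$ completes the proof of part 2. If $L\le2\log_2r$, Lemma A.6(a) gives regret

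$$\Omega\big(K\sqrt{rT}/L^2\big)=\Omega\big(K\sqrt{\nu T}/\log^{3/2}(2r)\big),$$

as part 1 requires.

#### A.3.4 The Case $\nu>4K$ with Large Capacity: Coupled Pairs of Arms

Assume that $L>2\log_2r$. Let $\Gamma=2^b$ be the largest power of two not exceeding $\nu L/2=\frac12\min\{r,N/L\}$. Then $\Gamma>\nu L/4>KL$ and $1\le b<L/2$. Put

$$P=\lfloor K/2\rfloor,\quad L'=L-b,\quad\bar L=L+1,\quad\zeta=\frac1{2\bar L},\quad\chi=\frac{c_0}{\bar L^2},$$

where $c_0>0$ is a sufficiently small absolute constant.

**Agents and arms.** Each of the $P$ units has a *main* arm, a *partner* arm and $L+b$ private agents, called *selectors*. Of the selectors, $L$ have label $0$, and the others have labels $\chi2^i/\Gamma$ for $0\le i<b$. The possible label sums of $b$ selectors are exactly

$$y_g=\chi g/\Gamma,\qquad g=0,\dots,\Gamma-1.$$

All units share $\Gamma$ *groups* of $L'$ agents each, indexed by $g$. The construction uses at most $2PL+\Gamma L\le2\Gamma L\le N$ agents.

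**Weights and rewards.** Set

$$Z=\bar L-y_{\Gamma-1},\qquad W_g=\frac{(Z+y_g)^2}{\bar L},\qquad U=\frac{2+L'\zeta}{\bar L}.$$

Define $v_g$ and $\zeta_g$ by

$$1+b+L'v_g=W_g,\qquad\frac{1+y_g/\bar L+L'v_g\zeta_g}{W_g}+\frac1{Z+y_g}=U.\tag{11}$$

Since $\bar L-\chi\le Z+y_g\le\bar L$, we have $\bar L-2\chi\le W_g\le\bar L$ and $1-2\chi\le v_g\le1$. Also,

$$L'v_g\zeta_g=W_gU-(Z+y_g)/\bar L-1-y_g/\bar L=L'\zeta+O(\chi).$$

Thus $\zeta_g=\zeta+O(\chi)$. For small $c_0$ we have $0\le\zeta_g\le3/(4\bar L)$.

At zero signal, the pairs with nonzero reward are the following.

| Agent | Arm | Weight | Reward |
|---|---|---|---|
| Selector with label $\phi$ | Its own main arm | $1$ | $1-\phi/\bar L$ |
| Selector with label $\phi$ | Its own partner arm | $1-\phi$ | $1$ |
| Member of group $g$ | Any main arm | $v_g$ | $1-\zeta_g$ |

Let $\sigma$ be a uniformly random injection from units to groups. Give the members of group $g$ the feature $\frac12\mathbf e_g+2(\log v_g)\mathbf e'$. Give a selector with label $\phi$ the feature $\log(1-\phi)\,\mathbf e''$. Main arm $p$ has parameter $\frac12\mathbf e'+2\delta_p\mathbf e_{\sigma_p}$, and each partner arm has parameter $\mathbf e''$.

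This uses $\Gamma+2\le r$ dimensions and satisfies Assumption 3.1 when $\delta_p\le1/4$. It realizes the table, and the signal multiplies the weights of group $\sigma_p$ at main arm $p$ by $e^{\delta_p}$.

**Optimal configurations.** Define the *loss* of a unit as $2$ minus the revenue of its two arms. Call its configuration *regular* if the main arm holds $b$ of the unit's selectors and $L'$ group members, and the partner holds the other $L$ selectors. Call it *$g$-tight* if, in addition, all these group members belong to group $g$ and the main arm's labels sum to $y_g$.

**Lemma A.7.** Let $\Delta=\chi^2/(4\Gamma^2\bar L^4)$. At zero signal, tight configurations have loss $U$, and all other configurations have loss at least $U+2\Delta$.

*Proof.* *Irregular configurations.* First set $\chi=0$, so that all weights equal $1$. Deleting zero-reward agents does not increase the loss and leaves the configuration irregular. So suppose that the main arm holds $i$ group members and $j$ selectors, and that the partner holds $j'$ selectors. Here $i\le L-j$ and $j'\le\min\{L,L+b-j\}$, and the loss is

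$$\frac{1+i\zeta}{1+i+j}+\frac1{1+j'}.$$

Raising $i$ by one within its range lowers this by

$$\frac{1-\zeta(1+j)}{(1+i+j)(2+i+j)}\ge\frac1{2\bar L^2}.$$

Raising $j'$ by one lowers it by at least $1/\bar L^2$. When both are maximal, the loss is

$$\frac{1+(L-j)\zeta}{\bar L}+\frac1{1+\min\{L,L+b-j\}}\ge U+\frac{|j-b|}{2\bar L^2}.$$

Hence every irregular configuration has loss at least $U+1/(2\bar L^2)$ when $\chi=0$. Restoring $\chi$ changes every weight and reward by $O(\chi)$. By (2), it changes the loss by $O(\chi)$. For small $c_0$, the loss remains at least $U+1/(4\bar L^2)\ge U+2\Delta$.

*Regular configurations.* Let $y$ be the label sum at the main arm. The partner's revenue is $1-1/(Z+y)$. If the main arm uses only group $g$, then (11) shows that the loss is

$$\frac{1+y/\bar L+L'v_g\zeta_g}{W_g}+\frac1{Z+y}=U-\frac1{Z+y_g}+\frac{y-y_g}{(Z+y_g)^2}+\frac1{Z+y}=U+\frac{(y-y_g)^2}{(Z+y)(Z+y_g)^2}.$$

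If it uses $n_g$ members of each group $g$, the loss is the average of these expressions with weights proportional to $n_gW_g$. Every nonzero weight in this average is at least $1/(2L)$.

Tight configurations therefore have loss $U$. In any other regular configuration, some group that is present has $|y-y_g|\ge\chi/\Gamma$. The loss then exceeds $U$ by at least $\chi^2/(2L\Gamma^2\bar L^3)\ge2\Delta$. ∎

**Verifying (H1)–(H4).** Take $\bar\delta=\Delta$, and let $a_p(A,g)$ indicate that unit $p$ is $g$-tight. Given $\sigma_{-p}$, at least $\Gamma/2\ge2$ options are equally likely. So (H1) holds with $G=\Gamma/2$.

Raising a set of utilities by $\delta_p$ changes an arm's revenue by at most $\delta_p$. Indeed, the derivative is $\sum_np_n(w_n-R_k)\in[-1,1]$, where the sum is over that set and the $p_n$ are choice probabilities. With the signal present, non-tight configurations therefore have loss at least $U+\Delta$. The $g$-tight configurations with $g\ne\sigma_p$ still have loss $U$.

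For $g=\sigma_p$, the main arm's revenue in a $g$-tight configuration at zero signal is at most $1-1/W_g\le1-1/\bar L$. The group's reward exceeds this by at least $1/(4\bar L)$. By (2), the signal raises the revenue by at least

$$\frac{\delta_pL'v_g}{4\bar L\cdot e\bar L}\ge\frac{\delta_p}{200L}.$$

All $\sigma_p$-tight configurations have the same loss, so they are optimal for unit $p$. Since $\sigma$ is injective, all units can use them simultaneously. This proves (H2) with $\lambda=1/(200L)$. It also shows that at most $\operatorname{gap}(A)/\Delta$ units are non-tight in $A$.

If unit $p$ is $g$-tight, set $I_p(A,g)=(b+1)/L$ and $I_p(A,g')=0$ for $g'\ne g$. At zero signal, the main arm's outcome falls outside group $g$ with probability $(b+1)/W_g\le(b+1)/L$. So (9) gives (H3) for such a unit.

If unit $p$ is non-tight, let $I_p(A,g)$ be the probability, at zero signal, that its main arm accepts a member of group $g$. Again (9) gives (H3), and now $\sum_gI_p(A,g)\le1$. Hence (H4) holds with $\iota=(b+1)/L$.

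**Applying the information bound.** Since $\Gamma L\le N$ and $L^2\le N$, we have $\Delta=\Omega(N^{-5})$. Also,

$$d=\frac18\sqrt{\frac{GL}{(b+1)T}}\le\sqrt{N/T}.$$

Thus $d\le\Delta$ whenever $T\ge CN^{11}$ for a large enough absolute constant $C$. Lemma A.6(a) then gives regret at least

$$\frac{PTd}{1600L}=\Omega\bigg(K\sqrt{\frac{\Gamma T}{L(b+1)}}\bigg)=\Omega\bigg(K\sqrt{\frac{\nu T}{\log(2r)}}\bigg).$$

Since $m=K$ and $r_\star\le2\nu$, this proves the last case of part 1. ∎
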